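# Limits to the regulation of epidemic plateaus in coupled populations: chaotic waves under slow adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Radhawi, Sadeghi and Sontag studied an SIR model whose contact rate adapts to prevalence. They showed that, in the large-population limit, its plateau is globally stable for every monotone adaptation law and every adaptation rate. We ask how much of this survives when several self-regulating populations infect one another, for laws with nonvanishing derivatives that admit a plateau. Local stability survives on every strongly connected network. So does global stability for Monod laws, if each adaptation rate is at least the corresponding removal rate. Under sufficiently slow adaptation, global stability survives for *no* law: two identical populations, joined by suitable weak and unequal diffusive couplings, have infinitely many periodic orbits and positive topological entropy. If a response ratio, equal to $R_0$ for Monod laws, is at least $2.55$, other such couplings make an open set of solutions oscillate forever. The full SIR model with populations of size $N$ can then have at least order $N$ large waves.

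## 1. Introduction

Prolonged epidemics often settle on a plateau. Al-Radhawi, Sadeghi and Sontag [1] explain this with an SIR model in which the contact rate $\beta$ responds to the number of infectives $I$. In a large population the susceptibles are nearly constant, and the model reduces to

$$\dot I=(c_s\beta-\gamma)I,\qquad \dot\beta=-\alpha\big(g(\beta)-h(uI)\big).\tag{1}$$

Here $c_s$ measures transmissibility, $\gamma$ is the removal rate, $\alpha$ is the adaptation rate, and $u$ sets the intensity of distancing. The function $g$ is increasing and $h$ is decreasing. Theorem 1 of [1] states that the positive steady state is globally asymptotically stable whenever it exists. This justifies treating the plateau as a quasi-steady state (QSS) and assigning its level through $u$.

The model is fitted in [1] to New York and to New Jersey separately. Neighboring regions exchange infections, so one would like the theorem to hold for coupled regions too.

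Earlier work on coupling falls into two groups. The first concerns epidemics. A planar adaptive SIS model has no periodic orbits [2], while simulations show limit cycles for two communities whose links follow different adaptation rules [3]. Weakly coupled populations that already oscillate in isolation are studied in [4].

The second group begins with Smale's example of two globally stable cells that oscillate when coupled by diffusion [5]; see [6] for planar cells. General criteria for oscillations [7] and chaos [8] proceed through local bifurcations of the equilibrium. That route is closed for (1), because coupling never destabilizes its plateau.

Under Assumptions A1–A4 below, we prove the following.

- On every strongly connected network, a plateau is unique and locally exponentially stable (Proposition 1). For Monod laws with $\alpha_i\ge\gamma_i$, it is globally stable (Theorem 1).
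- For **every** admissible $g,h,c_s,\gamma,u$ and all sufficiently small $\alpha$, two identical copies of (1) with suitable weak, unequal couplings have a chaotic invariant set (Theorem 2). Thus no choice of adaptation law extends the theorem of [1] to two populations at all adaptation rates.
- If a response ratio $\mathcal R$ is at least $2.55$ and $\alpha$ is small, suitable couplings make convergence fail on an open set (Theorem 3). The QSS approximation then fails too (Corollary 1).

To our knowledge, these results are new. The ingredients have precedents. Slow variation combined with very weak coupling appears in work on dispersal-induced growth [9, 10], where the variation is imposed externally. The proof of Theorem 2 ends with a standard covering argument [11]. The proof of Theorem 1 compares extreme values in the manner of Wright [12].

The model is introduced in §2, and §3 proves the stability results. A singular limit is derived in §4 and used in §5 to construct the waves. Consequences and limitations are discussed in §6.

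## 2. Coupling Regulated SIR Models

### 2.1 Local regulation of the contact rates

We use the assumptions of [1], reading strict monotonicity as a condition on derivatives. Nonzero derivatives at the steady state are needed for exponential stability even in (1).

**(A1)** $g,h$ are $C^1$ on $[0,\infty)$.

**(A2)** $h>0$, and $h'<0$ on $(0,\infty)$.

**(A3)** $g\ge0$, and $g'>0$ on $(0,\infty)$.

**(A4)** $h(\infty)<g(\gamma/c_s)<h(0)$.

Then (1) has the steady state $\beta_e=\gamma/c_s$, $I_e=h^{-1}(g(\beta_e))/u$. Define the *response ratio*

$$\mathcal R=\frac{h(0)-h(\infty)}{g(\beta_e)-h(\infty)}>1.$$

For the *Monod law* $g(\beta)=\beta$, $h(x)=K/(1+x)$, this is the basic reproduction number $R_0=c_sK/\gamma$.

Consider finitely many populations, called cities, each of size $N=1/\varepsilon$. Let $s_i$ be the susceptible fraction in city $i$. With the usual multigroup force of infection,

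$$\begin{aligned}
\dot s_i&=-\varepsilon s_i\beta_i\textstyle\sum_jc_{ij}I_j,\\
\dot I_i&=s_i\beta_i\textstyle\sum_jc_{ij}I_j-\gamma_iI_i,\\
\dot\beta_i&=-\alpha_i\big(g_i(\beta_i)-h_i(u_iI_i)\big),
\end{aligned}\tag{2}$$

where $(c_{ij})$ is nonnegative and irreducible.

### 2.2 The fast system

Setting $\varepsilon=0$ and $s_i=1$ gives the network version of (1):

$$\dot I_i=\beta_i\sum_jc_{ij}I_j-\gamma_iI_i,\qquad \dot\beta_i=-\alpha_i\big(g_i(\beta_i)-h_i(u_iI_i)\big).\tag{3}$$

A *plateau* is a steady state of (3) with positive coordinates. Our examples use two identical cities:

$$\dot I_i=c_s\beta_i\big(I_i+m_i(I_{3-i}-I_i)\big)-\gamma I_i,\qquad \dot\beta_i=-\alpha\big(g(\beta_i)-h(uI_i)\big),\tag{4}$$

with $m_1=m\in(0,1)$, $m_2=m^q$ and $q>1$. The state in which both cities are at $(I_e,\beta_e)$ is a plateau of (4).

## 3. Stability of the Plateau on Networks

Given a plateau $(I^*,\beta^*)$, put $x_i=I_i/I_i^*$ and $b_i=\beta_i/\beta_i^*$. Then

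$$\dot x_i=\gamma_i\big(b_i(Px)_i-x_i\big),\qquad P_{ij}=\frac{\beta_i^*c_{ij}I_j^*}{\gamma_iI_i^*},\tag{5}$$

and $P$ is an irreducible row-stochastic matrix.

### 3.1 Local stability

**Proposition 1.** *Suppose each city satisfies A1–A3. If (3) has a plateau, it is unique and locally exponentially stable.*

*Proof.* Suppose $(x,b)$ is a second plateau. After exchanging the two if necessary, $\max_ix_i>1$. At a maximizing index, monotonicity gives $b_i<1$. Hence $b_i(Px)_i<x_i$, a contradiction.

The linearization has the form

$$\dot\xi_i=\gamma_i(\zeta_i+(P\xi)_i-\xi_i),\qquad \dot\zeta_i=-k_i\xi_i-l_i\zeta_i,\qquad k_i,l_i>0.$$

Let $\pi>0$ satisfy $\pi P=\pi$, and put $V=\sum_i\pi_i(\xi_i^2/\gamma_i+\zeta_i^2/k_i)$. Then

$$\dot V=-\sum_{i,j}\pi_iP_{ij}(\xi_i-\xi_j)^2-2\sum_i\pi_il_i\zeta_i^2/k_i.$$

If $\dot V\equiv0$, then $\zeta\equiv0$ and hence $\xi\equiv0$. By LaSalle's principle, the linearization is asymptotically stable. ∎

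### 3.2 Global stability for Monod laws

The next lemma will be applied in reversed time.

**Lemma 1.** *Let $k,Z>0$ and $\Lambda\ge1$. Let $\xi,\zeta\in C^1[0,\infty)$ satisfy $\xi(0)=0\le\zeta(0)$. Suppose that*

$$\xi'\le\xi+\zeta,\qquad \zeta'\ge\Lambda\big(\zeta+k(Z-\xi)\big)$$

*whenever $\zeta\ge0$ and $k\xi\le Z$. Then $\zeta>Z$ at some time.*

*Proof.* Suppose $\zeta\le Z$ always. Consider the maximal initial interval on which $k\xi<Z$ and $\zeta+k(Z-\xi)>0$. There $\zeta$ increases, and $V=\zeta^2-2kZ\xi$ satisfies

$$V'\ge2\zeta^2-2k\xi(\zeta+Z)=\zeta^2(1-\zeta/Z)+(1+\zeta/Z)V.$$

Thus $V\ge0$, which gives $k\xi\le\zeta/2\le Z/2$. The interval is therefore unbounded, and $\zeta'\ge kZ$ on it. This is a contradiction. ∎

**Theorem 1.** *Suppose each city has a Monod law, $\alpha_i\ge\gamma_i$ for all $i$, and (3) has a plateau. Then the plateau is globally asymptotically stable in the open positive orthant.*

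*Proof.* The contact equations become

$$\dot b_i=\alpha_i(H_i(x_i)-b_i),\qquad H_i(x)=\frac1{1+\vartheta_i(x-1)},\qquad \vartheta_i=\frac{u_iI_i^*}{1+u_iI_i^*}\in(0,1).$$

So $b$ is bounded and Lipschitz, and solutions exist for all positive times. Each $e^{\gamma_it}x_i$ is nondecreasing. We will also use

$$\vartheta_i(1-x)\le H_i(x)-1\le\vartheta_i(1/x-1),\qquad x>0.\tag{6}$$

*Upper bound.* If $x$ is unbounded, choose $t_n\to\infty$ at which $\max_ix_i$ attains record values $L_n\to\infty$. Along a subsequence, $(x(t_n+\cdot)/L_n,\,b(t_n+\cdot))$ converges locally uniformly on $(-\infty,0]$. The limit $(\bar x,\bar b)$ is bounded, satisfies (5), and has $\bar x(0)\ne0$.

Suppose some $\bar x_i$ is everywhere positive. Then $\dot{\bar b}_i=-\alpha_i\bar b_i$, so boundedness forces $\bar b_i=0$. But then $\dot{\bar x}_i=-\gamma_i\bar x_i$, contradicting boundedness. Hence each $\bar x_i$ has a zero, and it vanishes at all earlier times. Linearity of (5) gives $\bar x\equiv0$, a contradiction.

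*Lower bound.* Suppose $\min_jx_j$ attains record lows $x_i(t_n)\to0$. Then $\dot x_i(t_n)\le0$, so $b_i(t_n)\le1$. However, $x_i(t_n-s)\le e^{\gamma_is}x_i(t_n)$ implies $b_i(t_n)\to H_i(0)>1$. Thus all $x_i$ stay bounded away from zero.

*Convergence.* Let $\ell>0$ and $L$ be the smallest and largest values of the coordinates $x_i$ on the omega-limit set. Solutions in this set are bounded for all real times, so they satisfy $H_i(L)\le b_i\le H_i(\ell)$.

Where $x_i=L$, we have $\dot x_i=0$ and hence $b_i\ge1$. Likewise, $b_i\le1$ where $x_i=\ell$. It follows that $\ell\le1\le L$. Put $X=1/\ell-1$ and $Y=1-1/L$, and suppose they are not both zero. Below, primes refer to the reversed time $-\gamma_it$, and $\Lambda=\alpha_i/\gamma_i$.

If $X\ge Y$, start at a point where $x_i=\ell$. Put $\xi=x_i/\ell-1$ and $\zeta=1-b_i$. By (5) and (6),

$$\xi'\le\xi+\zeta,\qquad \zeta'\ge\Lambda\big(\zeta+\vartheta_i\ell(X-\xi)\big).$$

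But $\zeta\le1-H_i(L)\le Y\le X$, contradicting Lemma 1.

If $Y>X$, start where $x_i=L$. Put

$$\xi=\vartheta_iH_i(L)(L-x_i)\in[0,1),\qquad \zeta=b_i-1,\qquad Z=1-H_i(L).$$

Since $\vartheta_iLH_i(L)\le1$, we have $\xi'\le\xi+\zeta$ when $\zeta\ge0$. When $\xi\le Z$,

$$\zeta'=\Lambda\Big(\zeta+\frac{Z-\xi}{1-\xi}\Big)\ge\Lambda(\zeta+Z-\xi).$$

By (6), $\zeta\le\vartheta_iX<\vartheta_iY\le Z$. This again contradicts Lemma 1.

Hence $\ell=L=1$, and the solution converges to the plateau. Stability follows from Proposition 1. ∎

## 4. Singular Perturbation Analysis of Slow Adaptation

We now study (4) under A1–A4, with $1<q\le4$. The auxiliary notation of §3 is no longer in force.

On a logarithmic scale, a slowly adapting city is a weakly damped oscillator. Weak coupling prevents either city from falling too far below the other. A city gains energy if it is pushed up while above the plateau, and loses energy if it is pushed up while below. We will arrange for city 2 to be pushed essentially only while above.

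### 4.1 The limit system

Define

$$A=c_s\big(g(\beta_e)-h(\infty)\big),\quad B=c_s\big(h(0)-g(\beta_e)\big),\quad M=A+B,\quad \theta=\frac BM,\quad \phi=\frac AM=\frac1{\mathcal R}.$$

For small $\delta>0$, put $\eta=\delta/g'(\beta_e)$ and

$$\rho=\frac{\alpha}{\eta^2},\quad m=e^{-\delta/\rho},\quad \tau=\frac{\alpha t}{\eta},\quad p_i=\rho\ln\frac{I_i}{I_e},\quad r_i=\frac{c_s\beta_i-\gamma}{\eta}.\tag{7}$$

Write $d=p_1-p_2$ and $w=r_1-r_2$. With primes denoting $\tau$-derivatives, (4) becomes

$$p_i'=r_i+\lambda_i,\qquad r_i'=F_\rho(p_i)-G(r_i),\tag{8}$$

where

$$\lambda_1=(r_1+\gamma/\eta)\big(e^{-(d+\delta)/\rho}-m_1\big),\qquad \lambda_2=(r_2+\gamma/\eta)\big(e^{(d-q\delta)/\rho}-m_2\big),$$

$$F_\rho(p)=c_s\big(h(uI_ee^{p/\rho})-g(\beta_e)\big),\qquad G(r)=c_s\big(g(\beta_e+\eta r/c_s)-g(\beta_e)\big).$$

Note that $G(0)=0$, and that $G'=\delta+o(\delta)$ uniformly on bounded sets.

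**Order of limits.** We first fix a bounded set of initial data and a time interval $[0,T]$. We then take $\delta$ small, and finally let $\rho\to0$. Since $|r_i(\tau)|\le|r_i(0)|+M\tau$, we may assume $r_i+\gamma/\eta\ge1$. In particular, the contact rates stay positive.

Let $F(p)=B$ for $p<0$, $F(p)=-A$ for $p>0$, and $F(0)=[-A,B]$. A *limit solution* is a Lipschitz curve satisfying, almost everywhere,

$$p_i'=r_i+\lambda_i,\qquad r_i'\in F(p_i)-G(r_i),\qquad -\delta\le d\le q\delta,\tag{9}$$

for some $\lambda_i\ge0$, with $\lambda_1=0$ when $d>-\delta$ and $\lambda_2=0$ when $d<q\delta$. We call $-\delta$ and $q\delta$ the *walls*. Our estimates will hold for all limit solutions, so uniqueness is not needed.

**Proposition 2.** *For small $\rho$, solutions of (8) that start in the strip $-\delta-\sqrt\rho\le d\le q\delta+\sqrt\rho$ lie in its interior for $0<\tau\le T$. Every sequence of such solutions with $\rho\to0$ has a subsequence converging uniformly to a limit solution.*

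*Proof.* On the lower edge of the strip, $\lambda_1\to\infty$ and $\lambda_2\to0$. The reverse holds on the upper edge. This proves the first claim.

Fix a small $\zeta>0$. Then $\lambda_1\to0$ uniformly where $d\ge-\delta+\zeta$, and $\lambda_2\to0$ uniformly where $d\le q\delta-\zeta$. Hence $r_1$, $r_2$, $\max(p_1,p_2)$ and the truncation of $d$ to $[-\delta+\zeta,q\delta-\zeta]$ are eventually Lipschitz, with a constant independent of $\rho$ and $\zeta$. Arzelà–Ascoli and a diagonal argument give a uniform Lipschitz limit.

Since $\lambda_i\ge-o(1)$, the limit of $p_i-\int r_i$ is nondecreasing. It is locally constant away from the corresponding wall. Finally, $F_\rho$ takes values in $[-A,B]$ and converges to $F$ locally uniformly away from zero. ∎

### 4.2 From one wave to the next

A *crossing* is a maximal time interval on which $p_1p_2\le0$. Between crossings there is a *high flight*, with both $p_i>0$, or a *low flight*, with both $p_i<0$. A *wave* consists of an upward crossing, a high flight, a downward crossing and a low flight.

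Consider initial data

$$p_2=0,\qquad r_2=v>0,\qquad w=\frac{M\delta(y-1)}v,\qquad -\delta\le d\le-\delta+\delta^3.\tag{10}$$

Keeping $v$ fixed at this initial value, define

$$D=\frac d\delta,\qquad W=\frac{vw}{M\delta},\qquad E=\tfrac12r_2^2+\max(Ap_2,-Bp_2).$$

**Proposition 3.** *Fix a compact set of pairs $(v,y)$ with $v>0$, and a number of waves. For small $\delta$, every limit solution satisfying (10) completes these waves, with $w=O(\delta)$ and $E=v^2/2+O(\delta)$. Crossings last $O(\delta)$. High and low flights last $2v/A+O(\delta)$ and $2v/B+O(\delta)$. Uniformly, their effects are as follows.*

| Phase | Effect on $(D,W)$, up to $O(\delta)$ | Change in $E/\delta$, up to $o(1)$ |
|---|---|---|
| Crossing | $W\mapsto W-D$ | $0$ |
| High flight | $D\mapsto[D+2W/\phi]$ | $A\chi-2v^3/(3A)$ |
| Low flight | $D\mapsto[D+2W/\theta]$ | $-B\chi-2v^3/(3B)$ |

*Here $[\,\cdot\,]$ is truncation to $[-1,q]$, and $\chi\ge0$ is the amount by which the untruncated value exceeds $q$. If that value lies outside $[-1,q]$ by a fixed margin, the flight ends exactly on the corresponding wall.*

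*Proof.* The derivative $d'=w+\lambda_1-\lambda_2$ vanishes almost everywhere on the set of times spent at a wall. Thus $\lambda_i\le|w|$ and $|d'|\le|w|$. Away from $p_2=0$,

$$E'=-r_2G(r_2)-F(p_2)\lambda_2.\tag{11}$$

Work first on an initial interval where $|w|\le\sqrt\delta$ and $|E-v^2/2|\le v^2/4$. Near zero, both $p_i$ move in the same direction with speed at least $v/4$. Each crossing therefore lasts $O(\delta)$. The number of crossings is bounded, because $r_2$ must reverse between them.

During flights $w'=G(r_2)-G(r_1)$, so $w$ keeps its sign and $|w|$ does not increase. Hence $w=O(\delta)$, and (11) gives $E=v^2/2+O(\delta)$. The provisional bounds therefore persist on $[0,T]$.

At crossings $r_i=\pm v+O(\delta)$. During flights $r_2'$ equals $-A+O(\delta)$ or $B+O(\delta)$. This gives the order of the phases and the flight durations.

A crossing lasts $|d|/v+O(\delta^2)$. During it, $w'=-M\operatorname{sgn}d+O(\delta^2)$, and $d$ changes by $O(\delta^2)$. With (11), this proves the first row.

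During a flight, $w$ changes by $O(\delta^2)$. The difference $d$ moves with velocity $w$ until it reaches a wall, and then stays there. This gives the two truncations, the last assertion, and $\int\lambda_2=\delta\chi+O(\delta^2)$. Integrating (11) gives the energy changes. ∎

The maps in the table are Lipschitz, so the errors keep their orders over a fixed number of waves.

### 4.3 Validity of the reduction

On $\Sigma=\{p_2=0,\ r_2>0\}$, use the coordinates $v=r_2$, $y=1+vw/(M\delta)$ and $d$. Let $\Pi$ be the first-return map of (8) to $\Sigma$, and put

$$\mathcal D=[-\delta-\sqrt\rho,\,-\delta+\delta^3].$$

**Proposition 4.** *Let $Q$ be a compact set of pairs $(v,y)$ with $v>0$. Suppose that for each of them the table, started from $(D,W)=(-1,y-1)$, strictly truncates at $-1$ in the low flight of wave $n$. Fix a sufficiently small $\delta$. For small $\rho$, the map $\Pi^n$ is defined and continuous on $Q\times\mathcal D$, and its $d$-component lies in the interior of $\mathcal D$. As $\rho\to0$, these orbit segments and their endpoints are uniformly approximated by $n$-wave limit solutions satisfying (10).*

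*Proof.* By Proposition 3, each such limit solution ends wave $n$ with $d=-\delta$. City 2 is then the higher one, so this moment is the $n$th return to $\Sigma$.

In (8), $p_2'\ge r_2-o(1)$. A solution uniformly close to a limit solution therefore passes through $\Sigma$ exactly once, transversally, near each upward zero of the limiting $p_2$. Elsewhere, either $p_2\ne0$ or $r_2<0$. All the claims now follow by applying Proposition 2 to an arbitrary sequence of initial points with $\rho\to0$. ∎

## 5. Sustained Waves in Two Identical Cities

### 5.1 Chaos for every adaptation law

**Theorem 2.** *Fix $g,h,c_s,\gamma,u$ satisfying A1–A4. For every $q>1$ sufficiently close to $1$, there are $a,\kappa>0$ with the following property. For all sufficiently small $\alpha$, system (4) with $m=e^{-a/\alpha}$ has a compact invariant set in the open positive orthant with infinitely many periodic orbits and positive topological entropy. Every solution in this set satisfies*

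$$\limsup_{t\to\infty}I_i(t)\ge e^{\kappa/\alpha}I_e,\qquad \liminf_{t\to\infty}I_i(t)\le e^{-\kappa/\alpha}I_e,\qquad i=1,2.\tag{12}$$

*Proof.* **Step 1: phase and drift.** Just after each crossing, define

$$(x,\omega)=\begin{cases}\big(D,\ -\frac{2}{\theta\phi}(W+\phi D)\big)&\text{if it is upward},\\[3pt] \big(-D,\ \frac{2}{\theta\phi}(W+\theta D)\big)&\text{if it is downward}.\end{cases}$$

Let $l=\theta$ for a high flight and $l=\phi$ for a low flight. Substitute into the table and use $\theta+\phi=1$. A flight followed by a crossing then acts by

$$x^+=\text{truncation of }x+l\omega,\qquad \omega^+=\omega-\frac2l\,(x+l\omega-x^+).\tag{13}$$

The truncation is to $[-q,1]$ for a high flight and to $[-1,q]$ for a low flight. Thus the phase $x$ drifts at a constant rate until it is truncated. The term $\chi$ is nonzero only for truncations at $\pm q$.

The data (10) give $x=-1$ and $\omega=2(\phi-y)/(\theta\phi)$. We use this $\omega$ in place of $y$ as a coordinate on $\Sigma$. Put

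$$\Delta=q-1,\qquad J=\Big[\frac{3\Delta}{\theta\phi},\ \frac{3\Delta}{\theta\phi}+\Delta\Big].$$

**Step 2: the outward leg.** Start at an upward crossing with $x=-1$ and $\omega\in J$. Suppose that, for some integer $n$, the number $\xi=n\omega-2$ satisfies $|\xi|\le\theta\Delta$.

There is no truncation during the first $n$ waves. Indeed, the last downward crossing among them has $x=1+\xi-\phi\omega<1$, and the next upward crossing has $x=1+\xi<q$. The following high flight overshoots $1$ by $\xi+\theta\omega>0$. By (13), we arrive at a downward crossing with $x=1$ and drift $-f$, where

$$f=\psi_n(\omega):=\omega+\frac2\theta(n\omega-2).$$

Throughout this leg, $\chi=0$.

**Step 3: the return leg.** Start at a downward crossing with $x=1$ and drift $-f$, where $f\in J$. Suppose that, for some integer $k$, the number $\tilde\xi=kf-2-\Delta/\phi$ satisfies $|\tilde\xi|\le\theta\Delta$.

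No truncation precedes the $k$th high flight, because that flight starts at

$$x=1-kf+\theta f=-1-\Delta/\phi-\tilde\xi+\theta f>-1.$$

Its untruncated endpoint is $-q-\chi$, where

$$\chi=\frac{\theta\Delta}{\phi}+\tilde\xi,\qquad \frac{\theta^2\Delta}{\phi}\le\chi<\frac{2\theta\Delta}{\phi}.\tag{14}$$

City 2 gains energy here, and the drift becomes $-f+2\chi/\theta$. The next low flight undershoots $-1$ by

$$\Delta+\phi f-2\phi\chi/\theta>\Delta+3\Delta-4\Delta=0.$$

It is therefore strictly truncated. We arrive at an upward crossing with $x=-1$ and drift

$$\tilde\psi_k(f):=f-\frac2\theta\Big(kf-2-\frac\Delta\phi\Big).$$

**Step 4: two covering branches.** Define

$$U_n=\{\omega:|n\omega-2|\le\theta\Delta\},\qquad V_k=\{f:|kf-2-\Delta/\phi|\le\theta\Delta\}.$$

Near $J$, the indices are of order $1/\Delta$, so the intervals of each family have lengths and spacings $O(\Delta^2)$. Distinct $U_n$ cannot meet in $J$, since $\min J>2\theta\Delta$. For small $\Delta$, the interval $J$ therefore contains two disjoint intervals $U_{n_1},U_{n_2}$ and an interval $V_k$.

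The maps $\psi_{n_j}$ and $\tilde\psi_k$ move one endpoint of their intervals by $2\Delta$ and the other by $-2\Delta$. Each image thus contains $J$ in its interior. Put $J_j=\psi_{n_j}^{-1}(V_k)\subset U_{n_j}$. Then $\tilde\psi_k\circ\psi_{n_j}$ sends the endpoints of $J_j$ strictly to opposite sides of $J$.

The two legs together take $L_j=n_j+k+1$ waves. They change $E$ by

$$\delta\Big(A\chi-\frac{2M}{3AB}L_jv^3\Big)+o(\delta).$$

By (14), we can choose $0<v_-<v_+$ so that the bracket is positive at $v_-$ and negative at $v_+$, uniformly on both branches. For small $\delta$, the return then sends $v\in[v_-,v_+]$ into $(v_-,v_+)$.

Fix such a $\delta$. Put $\mathcal N_j=[v_-,v_+]\times J_j\times\mathcal D$, and let $\Psi=\Pi^{L_j}$ on $\mathcal N_j$. By Proposition 4, for small $\rho$ the map $\Psi$ is continuous and has two properties:

- Its $v$- and $d$-components lie in the interiors of $[v_-,v_+]$ and $\mathcal D$.
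- Its $\omega$-component lies on opposite sides of $J$ on the two $\omega$-faces of each $\mathcal N_j$.

**Step 5: periodic orbits and entropy.** The Poincaré–Miranda theorem [13] states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each component has opposite signs on the corresponding pair of faces.

Given a cyclic word $j_1\dots j_s$ in $\{1,2\}$, consider

$$(Z_i)_i\longmapsto\big(\Psi(Z_i)-Z_{i+1}\big)_i\qquad\text{on }\prod_i\mathcal N_{j_i}.$$

Pair the $\omega$-component of entry $i$ with the $\omega$-coordinate of $Z_i$. Pair its other two components with the corresponding coordinates of $Z_{i+1}$. The sign conditions hold, so every word is realized by a periodic orbit.

Let $\Gamma$ be the closure of the union of these orbits. It is compact and invariant, and consists of orbit segments from $\mathcal N_1\cup\mathcal N_2$ to itself. Two points with different words of length $s$ lie in different boxes after a common number of returns, at most $s\max_jL_j$. Hence $\Pi$ has entropy at least $(\ln2)/\max_jL_j$ on $\Gamma\cap\Sigma$. Return times are bounded, so the flow has positive entropy. Each periodic orbit meets $\Sigma$ finitely often, so there are infinitely many of them.

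Finally, by Propositions 3 and 4, in every wave each $p_i$ rises above $v_-^2/(4M)$ and falls below its negative. By (7), the theorem holds with $a=\delta\eta^2$ and $\kappa=\eta^2v_-^2/(4M)$. ∎

### 5.2 An open set of oscillating solutions

Theorem 2 does not say that $\Gamma$ attracts, so almost every solution might still converge. The next result shows that this can fail too.

**Theorem 3.** *Assume A1–A4 and $\mathcal R\ge2.55$. There are $q$, arbitrarily close to $3$, and $a,\kappa>0$ with the following property. For all sufficiently small $\alpha$, system (4) with $m=e^{-a/\alpha}$ has a nonempty open set of initial conditions whose solutions satisfy (12). This set contains a periodic orbit.*

*Proof.* **Step 1: a two-wave cycle.** Put $q=3+q_1\delta$, with $q_1$ to be chosen. Take $2\phi<y<1$, and write

$$z=y-2\phi,\qquad \sigma=\delta/v,\qquad \mu=M/v^2,\qquad \nu=2vM/(AB).$$

To leading order, high flights last $\theta\nu$ and low flights last $\phi\nu$. By Proposition 3, the values of $(D,W)$ after the first four crossings are, up to $O(\delta)$,

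$$(-1,y),\qquad(3,y-3),\qquad(-1,y-2),\qquad(-1,y-1).$$

All four subsequent flights are strictly truncated. Only the first has $\chi\ne0$, with $\chi=2z/\phi+O(\delta)$. The second return is thus the identity in $(v,y)$ to leading order. We compute the next order.

**Step 2: crossing speeds.** In the four crossings, the upper city is $2,1,2,2$, respectively. Let $v_k$ be its speed at height zero in crossing $k$, and write $v_k/v=1+\delta a_k+o(\delta)$.

Damping reduces the speed by the fraction $\delta\theta\nu/3$ in a high flight and $\delta\phi\nu/3$ in a low flight, up to $o(\delta)$. City 1 leaves the first crossing with speed $v-A\sigma+My\sigma+O(\delta^2)$, and it is not pushed in the next flight. In that flight, the push on city 2 contributes $2Mz\delta+o(\delta)$ to $E$. Therefore

$$a_1=0,\quad a_2=\mu(y-\phi)-\frac{\theta\nu}3,\quad a_3=2\mu z-\frac\nu3,\quad a_4=2\mu z-\frac{(1+\theta)\nu}3.$$

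Over both waves, $\ln v$ changes by $\delta X+o(\delta)$, where

$$X=2\mu z-\tfrac23\nu.$$

**Step 3: crossing durations.** During a crossing, the upper city is not pushed and has acceleration $-A+O(\delta)$. Let $\ell_k$ be its height when the lower city is at zero. The duration $t_k$ satisfies

$$v_kt_k-\tfrac12At_k^2=\ell_k+O(\delta^3).$$

Strict truncation gives $\ell_2=q\delta$. It also gives $\ell_3=\ell_4=\delta$, because $w<0$ throughout the second wave.

In the first crossing, $d$ stays within $\delta^3$ of $-\delta$ until $w$ reaches zero. Afterwards $w$ grows at rate $M+O(\delta^2)$ for a time $y\sigma+O(\delta^2)$. Hence $\ell_1=\delta-M(y\sigma)^2/2+O(\delta^3)$. Up to $o(\delta)$, we obtain

$$\frac{t_1}\sigma=1+\frac{\delta\mu}2(\phi-y^2),\qquad \frac{t_2}\sigma=3+\delta\Big(q_1-3a_2+\frac{9\phi\mu}2\Big),\qquad \frac{t_k}\sigma=1+\delta\Big(\frac{\phi\mu}2-a_k\Big)\quad(k=3,4).$$

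The crossings change $W$ by $(t_1-t_2+t_3+t_4)/\sigma+o(\delta)$. Damping during the flights adds

$$-\delta\nu\big(\theta y+\phi(y-3)+\theta(y-2)+\phi(y-1)\big)+o(\delta).$$

The total is $\delta Y+o(\delta)$, where

$$Y=-q_1-\mu\big(z+\tfrac12y^2\big)+\nu\big(2-2y+\tfrac83\phi\big).$$

The coordinate $y$ is recomputed with the new speed at the return. So the second return is

$$(\ln v,y)\longmapsto(\ln v,y)+\delta\big(X,\ Y+(y-1)X\big)+o(\delta),\tag{15}$$

uniformly on compact subsets of $\{v>0,\ 2\phi<y<1\}$.

**Step 4: a trapping region.** Given $y$, choose $v$ so that $\nu=3\mu z$, and then $q_1$ so that $Y=0$. This gives a zero of the vector field in (15). At this zero,

$$\frac{\partial(X,Y)}{\partial(\ln v,y)}=\mu\begin{pmatrix}-6z&2\\ y^2+z(8-6y+8\phi)&-(1+y+6z)\end{pmatrix}.$$

The Jacobian of $(X,\,Y+(y-1)X)$ therefore has

$$\operatorname{tr}=-\mu(12z+3-y)<0,\qquad \det=2\mu^2\big(26z^2-(5-6\phi)z-4\phi^2\big).$$

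As $y\to1$, the last bracket tends to $21-88\phi(1-\phi)$. This is positive for $\phi\le20/51=1/2.55$. Fix $y<1$ close enough to $1$ that the Jacobian is Hurwitz.

A quadratic Lyapunov function gives a small closed elliptical disk $Q$ around the zero, on whose boundary the field points strictly inward. For small $\delta$, (15) sends $Q$ into its interior. Fix such a $\delta$. By Proposition 4, for small $\rho$ the map $\Pi^2$ sends $Q\times\mathcal D$ continuously into its interior.

Brouwer's theorem gives a periodic orbit. The forward orbits of the interior of $Q\times\mathcal D$ fill an open set containing it. They satisfy (12) as in Theorem 2. ∎

## 6. Consequences and Discussion

### 6.1 Population size

For one city, the QSS approximation in [1] improves as the population grows. For two cities it need not.

**Corollary 1.** *Fix parameters as in Theorem 3. There are $C>0$ and an initial state with $s_1=s_2=1$, both independent of $N$, with the following property. For all large $N$, each $I_i$ in the corresponding full model (2) alternates at least $CN$ times between values above $e^{\kappa/\alpha}I_e$ and values below $e^{-\kappa/\alpha}I_e$.*

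*Proof.* Start in $Q\times\mathcal D$. The trapping and amplitude inequalities are strict, and the returns are transversal. By Gronwall's inequality, there is $\zeta>0$ such that they persist, with bounded return times, while $s_i(t)\in[1-\zeta,1]$. Each pair of waves lowers $s_i$ by $O(1/N)$. ∎

These waves occupy a slow-time interval, measured in $\varepsilon t$, whose length stays bounded away from zero as $N\to\infty$.

### 6.2 Symmetric coupling

In (1), the input $u$ only rescales $I$ and has no effect on stability. With two cities, unequal inputs can play the role of unequal couplings. Unequal degrees in a graph can do so too.

**Corollary 2.** *Assume A1–A4. For suitable small $\alpha$ and $\hat m$, a locally exponentially stable plateau coexists with infinitely many periodic orbits and positive entropy in each of the following systems.*

1. *Two cities with $c_{11}=c_{22}=c_s$ and $c_{12}=c_{21}=c_s\hat m$, which differ only in suitably chosen inputs $u_1,u_2$.*
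2. *Identical cities on an undirected star with sufficiently many leaves, where*
$$\dot I_i=c_s\beta_i\Big(I_i+\hat m\sum_{j\sim i}(I_j-I_i)\Big)-\gamma I_i.$$

*Proof.* For the first system, delete the terms $-m_iI_i$ inside the parentheses in (4). This removes only the terms $-m_i$ from $\lambda_i$, so §§4–5 apply unchanged. A plateau exists for small $m$ by the implicit function theorem. Now use $m^{(1-q)/2}I_2$ as the variable for city 2. Both couplings become $\hat m=m^{(1+q)/2}$, and $u_2=um^{(q-1)/2}$.

For a star with $n$ leaves, the subspace on which the leaves agree is invariant. The dynamics there is (4), with $m_1=n\hat m$ and $m_2=\hat m$. Apply Theorem 2 with $\alpha=a(q-1)/\ln n$ and $\hat m=m^q$.

In both cases, Proposition 1 gives local stability. ∎

### 6.3 Limitations and open cases

Let $k^*$ be the infimum of those $k>0$ for which $\alpha_i\ge k\gamma_i$ guarantees global stability on every Monod network with a plateau. Theorems 1 and 2 give

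$$0<k^*\le1,$$

whereas the corresponding threshold for one city is zero [1].

We do not obtain a numerical lower bound on $k^*$. The examples are asymptotic, with exponentially weak couplings and exponentially large waves. They limit what can be proved from monotonicity, but they do not show that such waves occur at realistic parameters. The fits in [1] have $\alpha/\gamma$ between about $0.57$ and $0.81$, a range these results do not decide. Global stability also remains open for two identical cities with equal inputs and equal couplings.
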